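\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\bR}{\mathbb R}
\newcommand{\Fit}{\operatorname{Fit}}

\title{The memory cost of sequential-in-time training of nonlinear parametrizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential-in-time methods train a nonlinear parametrization, such as a neural network or a sum of wave packets, one time step after another. We determine, up to logarithmic factors, how their memory must grow with the number $K$ of steps if they are to match global-in-time training. For strongly monotone quasilinear parabolic equations, and every architecture that is closed under linear combinations, we construct a discretize-then-optimize scheme whose error is at most a constant times the smallest residual of any trajectory of size $n$, plus time discretization and optimization errors. Its approximations have size $O(n)$ and it stores networks of total size $O(n\log^5K)$. For hyperbolic systems, no deterministic method can do this. We give linear $2\times2$ systems in one dimension, with smooth coefficients, whose solutions stay within $K^{-q}$ of a sum of $O(\log K)$ wave packets, for any fixed $q$. Every deterministic time-marching method with fewer than $cK/\log^2K$ bits of memory makes an error of order one on one of them, whatever it stores and however much it computes. A scheme of size $O(Kn)$ matches this bound up to logarithms.
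\end{abstract}

\section{Introduction}
We ask how much a sequential-in-time method has to remember in order to be as accurate as global-in-time training. After a review of earlier work we summarize the answer, which depends on the type of the equation.

\subsection{Global versus sequential-in-time training}
Suppose that the solution of an evolution equation stays close to a family of functions with few parameters, such as networks with $n$ neurons or sums of $n$ wave packets. A global-in-time method \cite{PINN} searches the family for a whole trajectory with a small residual. Over $K$ time steps, a general trajectory has total size $Kn$. A sequential-in-time method \cite{KL,BPV,Kvaal} moves forward in time and keeps only its current state. One hopes that it reaches the same accuracy with a state of size about $n$.

\subsection{Limitations of residual bounds}
Zhang, Chen, Vanden-Eijnden and Peherstorfer \cite{ZCVP} name the small number of parameters as an advantage of sequential methods. They divide these methods into optimize-then-discretize (OtD) and discretize-then-optimize (DtO) schemes, and they bound the error of both by the accumulated residual of the computed trajectory. Such bounds do not say whether a sequential method finds a trajectory with a small residual when one exists. Each step fits the propagated numerical solution, and a best fit from a nonconvex set can double the error that is already present. The direct a priori argument therefore loses a factor $2^K$.

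\subsection{Literature review}
The residual bounds of \cite{ZCVP} were extended to all $\zeta$-methods in \cite{dLL}. Quasi-optimality of OtD schemes is known under curvature bounds \cite{Lubich05,KL}, and under the assumption that all tangent spaces near the solution approximate its time derivative \cite{FLLN}. Neither assumption follows from approximability of the solution.

The closest a priori results concern low-rank formats, where the singular value decomposition is available. The schemes of \cite{BDS,BJSV,DSZ} have ranks that exceed best approximation ranks by negative powers of the step size $\delta t$. For Lipschitz matrix equations, Dolbeault, Sachsenmaier and Zoccolan \cite{DSZ} obtain the factor $1/\delta t$ and show that their scheme needs it. These works compare with best approximations of single snapshots, whereas we compare with the residual of a trajectory. The two benchmarks are close when snapshots can be approximated at an exponential rate; see Section~\ref{sec:remarks}. Memory lower bounds for upwind schemes are obtained in \cite{PCD} by counting dimensions on open sets of data. We know of no earlier lower bound that applies to all deterministic time-marching methods when the solution is promised to remain compressible.

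\subsection{Parabolic versus hyperbolic equations and summary of contributions}
There are two main results. Proposition~\ref{prop:par} shows that for quasilinear parabolic equations, sequential training matches the best global-in-time trajectory up to a constant factor, with memory that is polylogarithmic in $K$. The factor depends only on the ellipticity ratio. It is independent of the step size, the final time and the architecture, and no tangent spaces enter.

Proposition~\ref{prop:hyp} shows that for symmetric hyperbolic systems, every deterministic method needs memory that is nearly linear in $K$. In the worst case, marching in time thus saves at most logarithmic factors over storing the whole trajectory. The equations are linear and norm preserving, so the obstruction is not an instability of the equation. Better optimizers, regularization, rank adaptation and auxiliary variables cannot remove it. Proposition~\ref{prop:upper} gives the matching upper bound, and Proposition~\ref{prop:query} shows that the overparametrization in our schemes is necessary for methods that only evaluate the time step at networks.

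Both upper bounds rest on Proposition~\ref{prop:fit}, which replaces the factor $2$ of a best fit by $1+O(n/N)$ when the fit has size $N$. They assume that least-squares problems over small networks are solved up to a tolerance. We bound the number of these problems, but not the cost of solving one.

\subsection{Outline of the paper}
Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:fit} introduces the training procedure. Parabolic equations are treated in Section~\ref{sec:par} and hyperbolic systems in Section~\ref{sec:hyp}. Section~\ref{sec:disc} concerns overparametrization and randomization, and Section~\ref{sec:concl} concludes.

\section{Nonlinear parametrizations and sequential methods}\label{sec:setup}
We state our assumption on the parametrization and define the memory of a method.

\subsection{Setup}
Consider $\partial_tu=f(t,u)$ on $[0,T]$ with $u(0)=u_0$, and let $\delta t=T/K$ and $t_k=k\,\delta t$. Let $\Sigma_n$ be the nonempty set of functions that the parametrization represents at size $n$. We call its elements networks and assume only that
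\begin{equation}\label{eq:add}
\lambda\Sigma_n\subseteq\Sigma_n\quad(\lambda\in\bR),\qquad \Sigma_n+\Sigma_{n'}\subseteq\Sigma_{n+n'} .
\end{equation}
This holds for shallow networks with $n$ neurons, for networks of fixed depth and width $n$ with a linear last layer, for sums of $n$ wave packets, and for matrices and tensor trains of rank at most $n$.

\subsection{Memory of sequential methods}\label{sec:model}
A \emph{sequential method with $B$ bits of memory} has states $\mathsf s_0,\dots,\mathsf s_K\in\{0,1\}^B$. The state $\mathsf s_0$ is a function of $u_0$. The state $\mathsf s_{k+1}$ is a function of $k$, of $\mathsf s_k$, and of the restriction of $f$ to the time slab $[t_k,t_{k+1}]$. The approximation of $u(T)$ is a function of $\mathsf s_K$. All these functions are arbitrary. In particular, the method knows the equation completely on the current slab, it may use unlimited time and workspace there, and its state need not describe a network.

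\subsection{Failure of standard OtD and DtO schemes}
The standard schemes do not compete with global training, even on the simplest equation. Fix a real $\phi\in C_c^\infty(-\frac14,\frac14)$ with unit $L^2$ norm, and let $\Sigma_N$ consist of linear combinations of $N$ translates of $\phi$. Take $T=1$, $K\ge2$, and
\[
f(u)=\phi-u,\qquad u_0=\sigma N^{-1/2}\sum\nolimits_{i=1}^N\phi(\cdot-i).
\]
The trajectory $(1-e^{-t})\phi\in\Sigma_1$ solves the equation and misses $u_0$ by only $\sigma$. The OtD solution in $\Sigma_N$ is $e^{-t}u_0$, because its tangent spaces, although of full rank, are orthogonal to $\phi$. At $(1-\delta t)^ku_0$, the explicit DtO scheme has to fit $(1-\delta t)^{k+1}u_0+\delta t\,\phi$. Every element of $\Sigma_N$ vanishes on one of these $N+1$ bumps, so the best fit drops the smallest one. If $16N<\sigma^2K^2$, this is $\delta t\,\phi$ at every step. Both schemes then end with an error of at least $1-1/e$.

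\section{Nearly nonexpansive training}\label{sec:fit}
This section gives a way of fitting a function that barely increases its distance to any small network.

\subsection{Description of the training procedure}
Let $\cD$ be a nonempty subset of a real Hilbert space that is closed under multiplication by real numbers. Fix a target $v$, an integer $J\ge1$ and a tolerance $\eta>0$. Throughout, to \emph{minimize} a squared norm means to come within $\eta^2$ of its infimum.

Let $w_0$ minimize $\norm{v-w}^2$ over $\cD$. For $j=0,\dots,2J-1$, let $w_{j+1}$ minimize $\norm{v-w}^2$ over
\begin{equation}\label{eq:greedy}
w=\tau w_j+d,\qquad \tau\in[0,1],\quad d\in\cD ,
\end{equation}
and keep $w_{j+1}=w_j$ if the loss would otherwise increase. Put
\[
\Delta_j=\norm{v-w_j}^2-\norm{v-w_{2J}}^2,\qquad a_j=(\Delta_j-\Delta_{j+1})^{1/2},\qquad \mu=a_{j_*}=\min_{j<2J}a_j .
\]
If $\mu=0$, return $w_{j_*}$. Otherwise choose $i_*<J$ with the smallest ratio $a_i/\Delta_i$ and return
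\[
(1-p)w_{j_*}+p\,w_{i_*},\qquad p=\mu/a_{i_*}.
\]
We write $\Fit(v;\cD,J)$ for the result. It is a sum of at most $2J$ elements of $\cD$.

Iteration \eqref{eq:greedy} is the relaxed greedy algorithm \cite{BCDD}. The final combination of two iterates is what gives the factor $1+O(1/J)$ below for all $y$ at once. Related estimates are known for thresholding of vectors and matrices \cite{LB} and for enclosing balls \cite{BC}.

\subsection{Analysis of the training procedure}
\begin{proposition}\label{prop:fit}
Let $w=\Fit(v;\cD,J)$ and $y\in\cD$. Let $E\le\norm{v-y}$ be the supremum of $\ip{v-y,z}$ over all sums $z$ of $2J+2$ elements of $\cD$ with $\norm z\le1$. Then
\begin{align}
\norm{w-y}&\le(1+8/J)(E+2\eta),\label{eq:fita}\\
|\ip{v-w,d}|&\le\big(\sqrt{2/J}\,E+3\eta\big)\norm d\qquad\text{for all }d\in\cD.\label{eq:fitb}
\end{align}
\end{proposition}
\begin{proof}
Let $v'$ be the orthogonal projection of $v$ onto the span of $y$ and the $2J+1$ selected elements of $\cD$. Then $\norm{v'-y}\le E$. On this span, the functions $\norm{v-\cdot}^2$ and $\norm{v'-\cdot}^2$ differ by a constant. The choice of $w_0$ and the monotonicity of the loss therefore give
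\begin{equation}\label{eq:Delta}
a_j^2\le\Delta_j\le\norm{v'-w_j}^2\le E^2+\eta^2 .
\end{equation}
Put $G=2(E+\eta)$ and $b_j=(a_j^2+\eta^2)^{1/2}$. Then $\norm{w_j-y}\le G$ and $0<b_j\le G$.

No competitor in \eqref{eq:greedy} lowers the loss of $w_j$ by more than $b_j^2$. For the competitor $w_j+\tau(y-w_j)$ with $\tau=b_j/G$, this gives $2\tau\ip{v'-w_j,y-w_j}\le b_j^2+\tau^2G^2$. Hence $\ip{v'-w_j,y-w_j}\le(a_j+\eta)G$. Expanding $\norm{v'-y}^2$ around $w_j$ and using \eqref{eq:Delta}, we obtain
\begin{equation}\label{eq:each}
\norm{w_j-y}^2\le E^2+2(a_j+\eta)G-\Delta_j=(E+2\eta)^2+2a_jG-\Delta_j .
\end{equation}
This proves \eqref{eq:fita} if $\mu=0$. If $\mu>0$, then $\Delta_J\ge J\mu^2$ and
\[
\sum_{i<J}\frac{a_i^2}{\Delta_i^2}\le\sum_{i<J}\Big(\frac1{\Delta_{i+1}}-\frac1{\Delta_i}\Big)\le\frac1{J\mu^2}.
\]
Thus $\Delta_{i_*}/a_{i_*}\ge J\mu$, that is, $p\Delta_{i_*}\ge J\mu^2$. Also $(1-p)a_{j_*}+pa_{i_*}\le2\mu$. By convexity and \eqref{eq:each},
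\[
\norm{w-y}^2\le(E+2\eta)^2+4\mu G-J\mu^2\le(E+2\eta)^2+4G^2/J\le(1+16/J)(E+2\eta)^2,
\]
which implies \eqref{eq:fita}.

The competitors $w_j+\tau d$ with $\tau\in\bR$ give $|\ip{v-w_j,d}|\le(a_j+\eta)\norm d$. Hence $|\ip{v-w,d}|\le(2\mu+\eta)\norm d$. Since $2J\mu^2\le\Delta_0\le(E+\eta)^2$, inequality \eqref{eq:fitb} follows.
\end{proof}

The quantity $E$ tests $v-y$ only against short sums from $\cD$. We may therefore replace $v$ by any function that has nearly the same inner products with such sums, even if it is far from $v$ in norm. The next section uses this to compress the past.

\section{Parabolic equations}\label{sec:par}
We construct a DtO scheme that competes with every trajectory in $\Sigma_n$ and has polylogarithmic memory.

\subsection{Description of the scheme}
Let $V\subseteq H\subseteq V'$ be a Gelfand triple of real Hilbert spaces, with $\Sigma_n\subseteq V$ and $u_0\in V$. In this section, $\norm\cdot$ and $\ip{\cdot,\cdot}$ refer to $V$. We assume that $f(t,\cdot):V\to V'$ satisfies, with $0<c_0\le C_0$,
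\begin{equation}\label{eq:mono}
\big(f(t,v)-f(t,w)\big)(v-w)\le-c_0\norm{v-w}^2,\qquad\norm{f(t,v)-f(t,w)}_{V'}\le C_0\norm{v-w},
\end{equation}
and we put $\kappa=C_0/c_0$. The main example is $f=\nabla\cdot a(t,x,\nabla u)$ plus a source, with a strongly monotone Lipschitz flux $a$. An additional term $\lambda\norm{v-w}_H^2$ in the first inequality is removed by passing to $e^{-\lambda t}u$, which preserves $\Sigma_n$ and costs a factor $e^{\lambda T}$. This covers both classes of \cite{ZCVP}: Lipschitz right-hand sides, with $V=H$, and $\Delta u$ plus a Lipschitz term.

\subsubsection{Discretization in time}
Let $\cA:V\to V'$ be the Riesz map, for instance $-\Delta$ on $H_0^1$, and let $c=C_0^2/c_0$. We use the stabilized Euler method of Douglas and Dupont \cite{DD}. The residual of a sequence $y=(y_0,\dots,y_K)$ in $V$ is
\[
r_k(y)=c^{-1}\cA^{-1}\Big(\frac{y_{k+1}-y_k}{\delta t}+c\cA(y_{k+1}-y_k)-f(t_k,y_k)\Big).
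\]
Define on $V$
\[
M=\mathrm{Id}+(c\,\delta t)^{-1}\cA^{-1},\qquad S=\mathrm{Id}-M^{-1},\qquad F_k(v)=v+c^{-1}\cA^{-1}f(t_k,v).
\]
The operator $M$ is bounded and self-adjoint, and $\norm v_M^2:=\ip{Mv,v}=\norm v^2+\norm v_H^2/(c\,\delta t)$. Hence $0\le S\le \mathrm{Id}$. The definition of $r_k$ becomes
\begin{equation}\label{eq:res}
M(y_{k+1}-Sy_k)=F_k(y_k)+r_k(y).
\end{equation}
As in Zarantonello's iteration \cite{Zar}, expanding the square and using \eqref{eq:mono} shows that $F_k$ has Lipschitz constant $\rho=(1-\kappa^{-2})^{1/2}$. We put $\gamma=1-\rho\ge1/(2\kappa^2)$.

\subsubsection{The global-in-time loss}
Our benchmark is
\[
\cL_{\delta t}(y)=\sqrt{\delta t}\;\cE(y),\qquad\cE(y)^2=\norm{y_0-u_0}_M^2+\sum\nolimits_{k<K}\norm{r_k(y)}^2 .
\]
If $f$ is continuous and $y_k=y(t_k)$ with $y\in C([0,T];V)\cap C^1([0,T];V')$, then $\cL_{\delta t}(y)^2$ converges as $\delta t\to0$ to the space-time least-squares loss
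\[
c^{-1}\norm{y(0)-u_0}_H^2+c^{-2}\int_0^T\norm{\partial_ty-f(t,y)}_{V'}^2\,\mathrm dt .
\]
For the exact solution, $\cL_{\delta t}(u)$ is the consistency error of the time discretization. It is $O(\delta t)$ if $f$ is continuous and $u\in H^1(0,T;V)\cap H^2(0,T;V')$.

\subsubsection{Compression of the past}
Put $\ell=\lfloor\log_2K\rfloor+1$ and
\[
J_1=\lceil32/\gamma\rceil,\qquad J_2=\lceil512\,\ell^4/\gamma^2\rceil,\qquad m=(2J_1+2)n .
\]
Let $\cD$ consist of the functions
\[
M(z-S^iz')\quad(z,z'\in\Sigma_n),\qquad S^iz\ \text{ and }\ M^{-1}S^iz\quad(z\in\Sigma_m),\qquad0\le i\le K.
\]
Each is described by its type, one integer, and networks of total size at most $m$.

A dyadic interval is a set $I=\{a,\dots,b-1\}$ of nonnegative integers whose length $|I|$ is a power of two that divides $a$. We write $b=b(I)$. We call $I$ \emph{ripe} at step $k$ if $b+|I|-1\le k$, and \emph{active} if it is a maximal ripe interval. Dyadic subintervals of ripe intervals are ripe, so the active intervals partition $\{0,\dots,k-1\}$. The parent of an active interval is not ripe, which gives $k-3|I|+1<b\le k-|I|+1$. Hence there are at most two active intervals of each length, and at most $2\ell$ in total. If an interval of length at least two first becomes ripe at step $k+1$, then its halves are active at step $k$.

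Let $\bar u_0$ minimize $\norm{u_0-\cdot}_M^2$ over $\Sigma_n$. The state at step $k$ consists of $\bar u_0$ and one function $D_I$ for each active interval. It defines
\[
\tilde x_k=S^k\bar u_0+\sum_{I\text{ active}}M^{-1}S^{k-b(I)}D_I .
\]
For $k=0,\dots,K-1$, the scheme does the following.
\begin{enumerate}
\item Compute the approximation $\hat u_k=\Fit(\tilde x_k;\Sigma_n,J_1)$.
\item For $I=\{k\}$, put $v_I=F_k(\hat u_k)$ and store $D_I=\Fit(v_I;\cD,J_2)$.
\item For every longer interval $I$ that first becomes ripe at step $k+1$, with left half $I'$ and right half $I''$, put $v_I=S^{|I|/2}D_{I'}+D_{I''}$. Store $D_I=\Fit(v_I;\cD,J_2)$ and discard $D_{I'}$ and $D_{I''}$.
\end{enumerate}
When a snapshot at $t_k>0$ is wanted, let $\bar u_k$ minimize $\norm{\tilde x_k-\cdot}_M^2$ over $\Sigma_n$.

Several ingredients are borrowed. Separating the state from the function at which $f$ is evaluated is a form of error feedback \cite{SCJ}, and it is used for low-rank matrices in \cite{DSZ}. Dyadic merging goes back to \cite{BS}, and blocks that grow with their age are used in fast convolution \cite{LS}. Greedy approximation relative to a class of test functions is the idea behind weak regularity \cite{FK}.

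\subsection{A priori error analysis}
\begin{proposition}\label{prop:par}
Assume \eqref{eq:add} and \eqref{eq:mono}, and let $u_k=u(t_k)\in V$. With an absolute constant $C$,
\[
\Big(\sum_{k<K}\delta t\,\norm{\hat u_k-u_k}^2\Big)^{1/2}+c^{-1/2}\max_{k\le K}\norm{\bar u_k-u_k}_H
\le\frac C\gamma\Big(\inf_{y_0,\dots,y_K\in\Sigma_n}\cL_{\delta t}(y)+\cL_{\delta t}(u)+\sqrt T\,\ell\,\eta\Big).
\]
The networks $\hat u_k$ have size $O(n/\gamma)$ and the networks $\bar u_k$ have size $n$. The state consists of networks of total size $O(n\ell^5/\gamma^3)$. The scheme evaluates $f$ once per step and solves $O(K\ell^4/\gamma^2)$ least-squares problems, each over networks of size $O(n/\gamma)$.
\end{proposition}
\begin{proof}
At most $2\ell$ functions $D_I$ are stored, each a sum of $2J_2$ elements of $\cD$, and at most $2K$ intervals ever become ripe. This gives the counts. For the error, fix $y_0,\dots,y_K\in\Sigma_n$. We write $|\cdot|_2$ for the $\ell^2$ norm, over $0\le k<K$, of a sequence in $\bR$ or $V$, and we put $\bar\eta=\ell\eta\sqrt K$.

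\emph{Step 1: energy estimate.} Suppose that $e_{k+1}=Se_k+M^{-1}\nu_k=e_k+M^{-1}(\nu_k-e_k)$. Since $M^{-1}\le \mathrm{Id}$,
\[
\norm{e_{k+1}}_M^2\le\norm{e_k}_M^2+2\ip{e_k,\nu_k-e_k}+\norm{\nu_k-e_k}^2=\norm{e_k}_M^2-\norm{e_k}^2+\norm{\nu_k}^2 .
\]
Summation gives
\begin{equation}\label{eq:energy}
\max\Big\{|e|_2,\ \max_{k\le K}\norm{e_k}_M\Big\}\le\big(\norm{e_0}_M^2+|\nu|_2^2\big)^{1/2}.
\end{equation}
Define the uncompressed state, which the scheme never forms, by $x_0=\bar u_0$ and $x_{k+1}=Sx_k+M^{-1}F_k(\hat u_k)$. Put
\[
\nu_k=F_k(\hat u_k)-F_k(y_k)-r_k(y),\qquad Z=\big(\norm{\bar u_0-y_0}_M^2+|\nu|_2^2\big)^{1/2}.
\]
By \eqref{eq:res} and \eqref{eq:energy}, we have $|x-y|_2\le Z$ and $\norm{x_k-y_k}_M\le Z$. Since $\norm{\bar u_0-y_0}_M\le2\norm{u_0-y_0}_M+\eta$,
\begin{equation}\label{eq:Z}
Z\le2\cE(y)+\eta+\rho\,|\hat u-y|_2 .
\end{equation}

\emph{Step 2: every target $v_I$ is close to $\cD$.} For $I=\{a,\dots,b-1\}$ let $Y_I=M(y_b-S^{|I|}y_a)\in\cD$. Then $Y_I=S^{|I|/2}Y_{I'}+Y_{I''}$, and $v_{\{j\}}-Y_{\{j\}}=\nu_j$ by \eqref{eq:res}. Put $p_I=\norm{v_I-Y_I}+4\eta$. Applying \eqref{eq:fita} to the two halves gives $p_I\le(1+8/J_2)(p_{I'}+p_{I''})$. As $(1+8/J_2)^\ell\le2$, it follows that $p_I\le2\sum_{j\in I}(\norm{\nu_j}+4\eta)$. With $\varepsilon=\sqrt{2/J_2}\le\gamma/(16\ell^2)$, inequality \eqref{eq:fitb} now yields
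\begin{equation}\label{eq:weak}
|\ip{v_I-D_I,d}|\le\sum_{j\in I}\Big(2\varepsilon(\norm{\nu_j}+4\eta)+\frac{3\eta}{|I|}\Big)\norm d,\qquad d\in\cD .
\end{equation}
For fixed $j$, the sum of the terms in parentheses over all ripe $I\ni j$ is at most
\[
g_j=2\varepsilon\ell(\norm{\nu_j}+4\eta)+6\eta .
\]
We put $W=2\ell\,|g|_2$ and note that
\begin{equation}\label{eq:W}
W\le4\varepsilon\ell^2\big(Z+4\eta\sqrt K\big)+12\bar\eta\le\gamma Z/4+13\bar\eta .
\end{equation}

\emph{Step 3: small networks barely see the compression.} Unfolding the definition of $v_I$ down to single steps gives
\begin{equation}\label{eq:unfold}
x_k-\tilde x_k=\sum_{I\text{ ripe at step }k}M^{-1}S^{k-b(I)}(v_I-D_I).
\end{equation}
Let $I$ be ripe, $j\in I$ and $i=k-b(I)$. Then $k-j\le i+|I|\le2i+1$. We have $M^{-1}=\mathrm{Id}-S$, and $s^i(1-s)\le1/(i+1)$ on $[0,1]$. The spectral theorem therefore gives
\[
\norm{M^{-1}S^iz}\le\frac{2\norm z}{k-j},\qquad\norm{S^iz}^2=\ip{S^{2i}M^{-1}Mz,z}\le\frac{\norm z_M^2}{k-j}.
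\]
For $z\in\Sigma_m$, both $M^{-1}S^iz$ and $S^iz$ lie in $\cD$. We test \eqref{eq:unfold} with $z$ and with $Mz$, move the operators onto the test function, and use \eqref{eq:weak}. Since $\sum_{i=1}^K1/i\le\ell$,
\begin{align}
|\ip{x_k-\tilde x_k,z}|&\le\xi_k\norm z,\qquad\xi_k=\sum_{j<k}\frac{2g_j}{k-j},\label{eq:testV}\\
|\ip{x_k-\tilde x_k,Mz}|&\le\sum_{j<k}\frac{g_j}{\sqrt{k-j}}\,\norm z_M\le W\norm z_M.\label{eq:testM}
\end{align}
Young's convolution inequality gives $|\xi|_2\le W$.

\emph{Step 4: closing the estimate.} Sums of $2J_1+2$ elements of $\Sigma_n$ lie in $\Sigma_m$. By \eqref{eq:testV}, the quantity $E$ for the fit $\hat u_k$ and the element $y_k$ is at most $\norm{x_k-y_k}+\xi_k$. Hence \eqref{eq:fita} and \eqref{eq:W} give
\begin{equation}\label{eq:hat}
|\hat u-y|_2\le(1+\gamma/4)\big(Z+W+2\eta\sqrt K\big)\le(1+\gamma/4)^2Z+19\bar\eta .
\end{equation}
Because $(1-\gamma)(1+\gamma/4)^2\le1-\gamma/2$, inserting \eqref{eq:hat} into \eqref{eq:Z} shows that
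\begin{equation}\label{eq:Zfinal}
Z\le\big(4\cE(y)+40\bar\eta\big)/\gamma .
\end{equation}
For $k\ge1$ let $z=\bar u_k-y_k\in\Sigma_m$. The definition of $\bar u_k$ and \eqref{eq:testM} give
\[
\norm z_M^2\le2\ip{\tilde x_k-y_k,Mz}+\eta^2\le2(Z+W)\norm z_M+\eta^2 .
\]
Thus $\norm{\bar u_k-y_k}_M\le2(Z+W)+\eta$, which also holds for $k=0$. By \eqref{eq:W}, \eqref{eq:hat} and \eqref{eq:Zfinal}, both $|\hat u-y|_2$ and $\max_k\norm{\bar u_k-y_k}_M$ are at most $C(\cE(y)+\bar\eta)/\gamma$.

Finally, apply \eqref{eq:energy} to $e=y-u$, with forcing $F_k(y_k)-F_k(u_k)+r_k(y)-r_k(u)$. Its right-hand side $Z'$ satisfies $Z'\le\cE(y)+\cE(u)+\rho Z'$, so $Z'\le(\cE(y)+\cE(u))/\gamma$. We add the two bounds, multiply by $\sqrt{\delta t}$, and use $\sqrt{\delta t}\,\norm\cdot_M\ge c^{-1/2}\norm\cdot_H$.
\end{proof}

The infimum in Proposition~\ref{prop:par} includes every trajectory of size $n$ that an OtD scheme, a DtO scheme or a global-in-time method could produce. The optimization errors $\eta$ accumulate only logarithmically in $K$.

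\subsection{Remarks on best approximation and on storage}\label{sec:remarks}
With $z=y-u$, equation \eqref{eq:res} gives
\[
\norm{r_k(y)-r_k(u)}\le\norm{z_{k+1}-z_k}_{V'}/(c\,\delta t)+\norm{z_{k+1}}+\norm{z_k}.
\]
Proposition~\ref{prop:par} thus bounds the error by the best approximation error in the discrete norm of $L^2(V)\cap H^1(V')$, together with the initial misfit. Suppose that the snapshots $u(t)$ can be approximated in $V$ at a rate $e^{-n^\beta}$, uniformly in $t$, and that $\cL_{\delta t}(u)$ decays like a power of $\delta t$. Then $\inf_y\cL_{\delta t}(y)\le\cL_{\delta t}(u)+O(Ke^{-n^\beta})$, and accuracy $\epsilon$ is reached with a state whose size is polynomial in $\log(1/\epsilon)$.

The bound on the state can be expressed in bits. Suppose that $\Sigma_n$ consists of $n$-term combinations from a dictionary of $K^{O(1)}$ functions, and that $1/\eta$ and the norms of the stored functions are at most $K^{O(1)}$. Each $D_I$ then lies in one of $K^{O(J_2m)}$ subspaces of dimension $O(J_2m)$. Rounding it within that subspace to accuracy $\eta$ changes only the constants in front of $\eta$. For fixed $\kappa$, the scheme thus has $O(n\log^6K)$ bits of memory in the sense of Section~\ref{sec:model}.

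The losses involve $\cA^{-1}$ and powers of $S=(\mathrm{Id}+c\,\delta t\cA)^{-1}$. These operators do not depend on $f$ except through $c$. For $V=H^1$ on a torus or on $\bR^d$ they are explicit Fourier multipliers.

\section{Hyperbolic systems}\label{sec:hyp}
We now show that without dissipation the memory must be nearly linear in $K$.

\subsection{Description of the problem class}
Let $T=1$ and let $\norm\cdot$ be the norm of $L^2(\bR;\mathbb C^2)$. Consider
\begin{equation}\label{eq:hyp}
\partial_tu+A\,\partial_xu+\tfrac12(\partial_xA)u=0,
\end{equation}
where $A(t,x)$ is a smooth Hermitian $2\times2$ matrix with bounded derivatives. The flow is unitary. By Duhamel's formula, every smooth compactly supported trajectory $y$ satisfies
\begin{equation}\label{eq:L}
\sup_t\norm{u(t)-y(t)}\le\cL(y):=\norm{y(0)-u_0}+\int_0^1\norm{\partial_ty+A\partial_xy+\tfrac12(\partial_xA)y}\,\mathrm dt .
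\end{equation}
Fix integers $m,q\ge1$. In this section $m$ is an order of smoothness. With $\phi$ as in Section~\ref{sec:setup}, define the wave packets
\[
\phi_\alpha(x)=h^{-1/2}e^{\mathrm i\omega(x-\alpha)}\phi\big((x-\alpha)/h\big),\qquad h=K^{-m-4},\qquad\omega=K^{m+q+2}h^{-m}.
\]
Let $\Sigma_n$ consist of the sums $\sum_{i=1}^n\beta_i\phi_{\alpha_i}$ with $\beta_i\in\mathbb C^2$ and $\alpha_i\in\bR$. We call a problem $(A,u_0)$ \emph{compressible} if $\norm{A}_{C^m([0,1]\times\bR)}\le1$, $\norm{u_0}\le2$, and there is a trajectory with
\[
y(t)\in\Sigma_{\lfloor2\log_2K\rfloor}\quad\text{for all }t\in[0,1],\qquad\cL(y)\le K^{-q}.
\]
By \eqref{eq:L}, global minimization of $\cL$ solves every compressible problem to accuracy $K^{-q}$, with logarithmically many wave packets at each time.

\subsection{Lower bound on the memory}
\begin{proposition}\label{prop:hyp}
For all $m,q\ge1$ there are $c_*>0$ and $K_0$ with the following property. If $K\ge K_0$ and $B\le c_*K/\log^2K$, then every sequential method with $B$ bits of memory approximates $u(1)$ with an error of at least $1/4$ on some compressible problem.
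\end{proposition}

We maintain many problems that the method cannot tell apart, and whose solutions are close to the vertices of a small simplex. A unitary flow cannot enlarge this simplex. It can, however, send each vertex to one of the vertices of its own, slightly larger simplex. The method cannot remember all these choices, so it is left uncertain about a larger simplex than before. The counting is of the kind used for pointer jumping in communication complexity \cite{DJS}.

\begin{proof}
Put $\sigma=K^{-q}$. We may assume that $B\ge1$. Let $Q=2^p$ be the smallest power of two with $Q\ge2B$. Then $Q\le4B\le K/4$ for large $K$. Write $[Q]=\{0,\dots,Q-1\}$. We identify a real vector $b$, indexed by the \emph{sites} $s=0,\dots,Q^2$, with the function $\sum_s(0,b_s)^T\phi_{sh}$. This identification is an isometry.

\emph{Step 1: the equation can perform plane rotations.} A \emph{layer} is an orthogonal map on such vectors that rotates disjoint pairs of sites $(s,s+d)$ by angles in $[-\pi,\pi]$ and fixes the other sites. The offset $d$ is common to all pairs. We realize any layer on five consecutive slabs, using two kinds of coefficients.

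Fix a nonnegative $\chi\in C_c^\infty(0,1)$ with integral one, and put $\chi_k(t)=K\chi(Kt-k)$. On slab $k$, the \emph{shift} coefficient
\[
A=\chi_k(t)\,d\,h\,\operatorname{diag}(1,0)
\]
translates the first component by $dh$ and fixes the second. It moves wave packets exactly.

Next fix $\vartheta\in C_c^\infty(-\frac12,\frac12)$ equal to one on $[-\frac14,\frac14]$. For angles $\theta_s\in[-\pi,\pi]$, the \emph{rotation} coefficient is the Hermitian matrix
\[
A=\frac{\mathrm i\chi_k(t)}{\omega}\sum_s\theta_s\,\vartheta(x/h-s)\,R,\qquad R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Let $y=\sum_s\beta_s(t)\phi_{sh}$ with $\dot\beta_s=\chi_k\theta_sR\beta_s$, so that $\beta_s$ is rotated by $\theta_s$ during the slab. On the support of each packet, $A$ does not depend on $x$. The residual of $y$ in \eqref{eq:hyp} is therefore
\[
\sum_s\chi_k\theta_sR\beta_s\big(\phi_{sh}+\mathrm i\omega^{-1}\phi_{sh}'\big),\qquad\text{where}\quad\norm{\phi_{sh}+\mathrm i\omega^{-1}\phi_{sh}'}=\frac{\norm{\phi'}}{\omega h}.
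\]
The summands have disjoint supports. If $\norm y=1$, the slab thus contributes at most $\pi\norm{\phi'}K^{-q-2}$ to $\cL(y)$. For large $K$, all slabs together contribute at most $\sigma/2$.

Both kinds of coefficients vanish near the ends of their slab. Since $|d|\le K^2$, their $C^m$ norms are $O\big(K^{m+1}(K^2h+\omega^{-1}h^{-m})\big)=O(1/K)$, and hence at most one for large $K$.

To realize a layer, rotate by $-\pi/2$ at the first site of every pair, which turns $(0,b_s)^T$ into $(b_s,0)^T$. Shift by $dh$, so that the packet at site $s+d$ has coefficient $(b_s,b_{s+d})^T$. Rotate there by the prescribed angle, shift back, and undo the first rotation. The coefficient $A$ depends only on the layer. If the input has at most $n'$ nonzero entries, then $y(t)\in\Sigma_{2n'}$ throughout.

\emph{Step 2: two constructions on a line.} On $\bR^Q$, with basis $e_0,\dots,e_{Q-1}$, consider $p$ successive layers. Layer $l=0,\dots,p-1$ uses the pairs $(a,a+2^l)$ with $a$ divisible by $2^{l+1}$.

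Given a unit vector, we can choose each angle so that the second entry of the pair becomes zero and the first becomes nonnegative. This maps the vector to $e_0$ and never increases the number of nonzero entries. By running a second such sequence backwards, we map any unit vector to any other in $2p$ layers. No intermediate vector has more nonzero entries than the larger of the two supports.

If instead every pair is mapped by $(b,b')\mapsto(b+b',b'-b)/\sqrt2$, the $p$ layers form the Haar transform $\mathsf H$. The image of $e_a$ after $l$ layers has $l+1$ nonzero entries, and
\[
\mathsf He_a=Q^{-1/2}e_0+\psi_a,\qquad\psi_a\perp e_0,\qquad\norm{\psi_a}^2=1-1/Q,\qquad\norm{\psi_a-\psi_{a'}}=\sqrt2\quad(a\ne a').
\]
Each $\psi_a$ has $p$ nonzero entries.

\emph{Step 3: one round.} Arrange the sites $iQ+a$, with $i,a\in[Q]$, in a square. Its rows and columns are called \emph{lines}. Let $e_*$ be the unit vector at the remaining site $Q^2$. For a line $L$, let $\psi_a^L$ be the copy of $\psi_a$ on $L$, and let $L_a$ be the line that crosses $L$ at its $a$-th site. Define the unit vectors
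\[
b(L,\lambda,a)=\big(1-\lambda^2(1-1/Q)\big)^{1/2}e_*+\lambda\psi_a^L .
\]
Let $\lambda\le1/2$ and $\lambda'=\lambda(1-1/Q)^{-1/2}$. We claim that for every table $\varpi\in[Q]^{[Q]}$ there are $3p+1$ layers, depending only on $(L,\lambda,\varpi)$, that map
\begin{equation}\label{eq:round}
b(L,\lambda,a)\ \longmapsto\ b(L_a,\lambda',\varpi_a)\qquad\text{for all }a\in[Q].
\end{equation}
Site $0$ of $L$ is empty for every $a$. The first layer moves the amplitude $\lambda Q^{-1/2}$ from $e_*$ to that site. This leaves $(1-\lambda^2)^{1/2}e_*$, together with $\lambda\mathsf He_a$ on $L$. The next $p$ layers apply $\mathsf H^{-1}$ on $L$, which puts the amplitude $\lambda$ at the crossing of $L$ and $L_a$. The last $2p$ layers act on all lines $L_{a'}$ at once, which is possible because these lines are parallel. On $L_{a'}$ they map the unit vector at the crossing to $\psi^{L_{a'}}_{\varpi_{a'}}/(1-1/Q)^{1/2}$. This proves \eqref{eq:round}.

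All intermediate vectors have at most $p+2$ nonzero entries. By Step 1, the corresponding trajectory lies in $\Sigma_{2p+4}$, and $2p+4\le2\log_2K$.

\emph{Step 4: problems that the method cannot distinguish.} We use the following fact. Let $\cC\subseteq[Q]$ with $|\cC|\ge Q/2$, and color the tables in $[Q]^{\cC}$ with $2^B$ colors. Then there are a color and an index $a\in\cC$ such that $\varpi_a$ takes at least $Q/2$ values on the tables of that color. Indeed, otherwise the number of tables would be less than $2^B(Q/2)^{|\cC|}\le Q^{|\cC|}$.

A \emph{bundle} of amplitude $\lambda$ at time $t_k$ consists of a line $L$, a set $\cC\subseteq[Q]$ with $|\cC|\ge Q/2$, and for each $a\in\cC$ a problem on $[0,t_k]$ with a trajectory $y^a$ built from rounds. We require that
\[
\norm{y^a(0)-u_0^a}\le\sigma/2,\qquad y^a(t_k)=b(L,\lambda,a),
\]
and that the state $\mathsf s_k$ of the method is the same for all $a\in\cC$.

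To construct a bundle at time zero, put $\lambda_0=\sigma/(2\sqrt Q)$, let $L_a$ be the columns, and consider the initial conditions
\[
u_0^\varpi=\big(1-\lambda_0^2(1-1/Q)\big)^{1/2}e_*+\lambda_0\sum_{a\in[Q]}\psi^{L_a}_{\varpi_a},\qquad\varpi\in[Q]^{[Q]}.
\]
For every $a$ we have $\norm{u_0^\varpi-b(L_a,\lambda_0,\varpi_a)}\le\sigma/2$. Color $\varpi$ by the state $\mathsf s_0$ and apply the fact. Choosing one table of the selected color for each value of $\varpi_a$ gives a bundle of amplitude $\lambda_0$ on $L_a$.

Now take a bundle of amplitude $\lambda\le1/2$. For $\varpi\in[Q]^{\cC}$, extended by zero, continue its problems with the round for $(L,\lambda,\varpi)$. They enter the round in the same state and have the same coefficient during it. The state at the end is therefore a function of $\varpi$ alone, and we use it as the color. Let $a$ and a color be given by the fact. For each value of $\varpi_a$ in that color, choose one such table and continue problem $a$ with it. By \eqref{eq:round}, these continuations form a bundle of amplitude $\lambda'$ on $L_a$.

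\emph{Step 5: conclusion.} Each round multiplies $\lambda$ by at least $e^{1/(2Q)}$. Hence $\lambda$ exceeds $1/2$ after at most $1+2Q\ln(\sqrt Q/\sigma)$ rounds. The number of slabs used is at most
\[
5(3p+1)\big(1+2Q\ln(\sqrt Q\,K^q)\big)=O(qB\log^2K),
\]
which is at most $K$ if $c_*$ is small. Put $A=0$ on the remaining slabs. By Steps 1 and 3, every problem in the last bundle is compressible. The method returns the same function for all of them. By \eqref{eq:L}, the solutions of any two differ at time one by at least $\sqrt2\lambda-2\sigma\ge1/2$ for large $K$. The error is therefore at least $1/4$ on one of them.
\end{proof}

Each snapshot of these solutions can be written down to accuracy $O(K^{-q})$ with $O(\log^2K)$ bits, and all frequencies and length scales are polynomial in $K$. Nevertheless, a method needs almost $K$ bits to reach even the accuracy $1/4$. Expressiveness of the parametrization, in the strong sense that a trajectory with a tiny residual exists, does not make sequential training with few parameters possible.

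\subsection{A matching upper bound}
The following result applies to every nonexpansive evolution in a real Hilbert space.

\begin{proposition}\label{prop:upper}
Assume \eqref{eq:add}, and let $u_{k+1}=F_k(u_k)$ with $1$-Lipschitz maps $F_k$. With $J=8(K+1)$, put $\hat u_0=\Fit(u_0;\Sigma_n,J)$ and $\hat u_{k+1}=\Fit(F_k(\hat u_k);\Sigma_n,J)$. Then $\hat u_k\in\Sigma_{16(K+1)n}$, and for all $y_0,\dots,y_K\in\Sigma_n$,
\[
\max_{k\le K}\norm{\hat u_k-u_k}\le4\Big(\norm{y_0-u_0}+\sum_{k<K}\norm{y_{k+1}-F_k(y_k)}\Big)+6(K+1)\eta .
\]
\end{proposition}
\begin{proof}
Let $X$ be the expression in parentheses. By \eqref{eq:fita}, we have $\norm{\hat u_0-y_0}\le(1+8/J)(\norm{u_0-y_0}+2\eta)$ and
\[
\norm{\hat u_{k+1}-y_{k+1}}\le(1+8/J)\big(\norm{\hat u_k-y_k}+\norm{y_{k+1}-F_k(y_k)}+2\eta\big).
\]
Since $(1+8/J)^{K+1}\le3$, this gives $\norm{\hat u_k-y_k}\le3X+6(K+1)\eta$. Also $\norm{y_k-u_k}\le X$.
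\end{proof}

If $F_k$ is the flow of \eqref{eq:hyp} over slab $k$, then $X\le\cL(y)$. Hence $O(K\log K)$ wave packets suffice for every compressible problem. Suppose further that the packet positions of $y$ at the times $t_k$ lie in a known set of $K^{O(1)}$ points, as they do in the proof of Proposition~\ref{prop:hyp}. Fitting with these positions and rounding the coefficients then gives accuracy $O(K^{-q})$ with $O(K\log^2K)$ bits. For this class, the optimal memory lies between constant multiples of $K/\log^2K$ and $K\log^2K$.

\section{Further discussion on overparametrization and randomization}\label{sec:disc}
Proposition~\ref{prop:hyp} concerns deterministic methods. For a randomized method it gives a hard problem for every seed, but not one problem that is hard for most seeds. The next result allows randomization and unlimited memory. In exchange, it restricts the access to the equation and uses abstract maps.

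\begin{proposition}\label{prop:query}
Let $0<\rho\le1$, $\sigma>0$ and $n,N,K,P\ge1$. There is a family satisfying \eqref{eq:add} with the following property. Consider any randomized method that receives $u_0$, evaluates the maps $F_k$ at most $P$ times in total and only at elements of $\Sigma_N$, and returns $w\in\Sigma_N$. Then there are $\rho$-Lipschitz maps $F_k$ and $u_0$ with $\norm{u_0}=\sigma$ such that $u_{k+1}=F_k(u_k)\in\Sigma_n$ for all $k<K$ and, with probability at least $1/2$,
\[
\norm{w-u_K}\ge E_K,\qquad\text{where}\quad E_k=\sigma\rho^k\Big(1+\frac n{N+n}\Big)^{k/2}.
\]
\end{proposition}
\begin{proof}
Take orthonormal vectors $e_*$, $e_i$ and $e_{ij}$, with $1\le i\le n$ and $1\le j\le2(P+1)N$. A network of size $N$ is a linear combination of $N$ atoms $e_i+e_{ij}$. Fix an index $j_*$, put $u_0=\sigma e_*$, and for $k\ge1$ define
\[
\lambda_k=\rho E_{k-1}/\sqrt n,\qquad v_k=\lambda_k\sum\nolimits_ie_i,\qquad u_k=\lambda_k\sum\nolimits_i(e_i+e_{ij_*}).
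\]
The maps
\[
F_k(w)=u_{k+1}+\min\{1,\norm{w-u_k}/E_k\}\,(v_{k+1}-u_{k+1})
\]
are $\rho$-Lipschitz and send $u_k$ to $u_{k+1}$.

Suppose that $w\in\Sigma_N$ uses no atom with second index $j_*$, and that it uses $N_i$ atoms with first index $i$. Then $\norm{w-u_0}\ge E_0$. For $k\ge1$, let $\tau\lambda_k$ be the sum of the coefficients in group $i$. If $N_i\ge1$, this group contributes at least
\[
\lambda_k^2\big(1+(1-\tau)^2+\tau^2/N_i\big)\ge\lambda_k^2\big(1+1/(N_i+1)\big)
\]
to $\norm{w-u_k}^2$. The final bound also holds if $N_i=0$. Summing over $i$ and using convexity gives $\norm{w-u_k}\ge E_k$. Hence $F_k(w)=v_{k+1}$, which does not depend on $j_*$.

Run the method with these answers. Its queries and its output use at most $(P+1)N$ second indices. By averaging, some $j_*$ is unused with probability at least $1/2$. For this $j_*$, and on this event, all answers are correct and $\norm{w-u_K}\ge E_K$.
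\end{proof}

In this example the trajectory $(0,u_1,\dots,u_K)$ lies in $\Sigma_n$ and has loss at most $2\sigma$. For $\rho=1$, a bound of the form in Proposition~\ref{prop:upper} therefore requires $N$ of order $Kn$. For $\rho<1$, a bound that is uniform in $K$ requires $N+n\ge n\rho^2/(1-\rho^2)$. The proof of Proposition~\ref{prop:par} also applies with $M=\mathrm{Id}$ and $S=0$, so its size $O(n/\gamma)$ has the optimal order for general $\rho$-contractions in this model.

\section{Conclusions}\label{sec:concl}
Whether sequential-in-time training can keep the number of parameters small depends on the equation and not only on the expressiveness of the parametrization. For strongly monotone parabolic equations, the existence of a small trajectory with a small residual is enough: a DtO scheme matches it with polylogarithmic overhead. For symmetric hyperbolic systems it is not enough, and every deterministic method needs memory that is nearly linear in the number of steps. A priori guarantees with small memory for such methods on wave problems must therefore use more structure than compressibility of the solution.

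Three questions remain open. We do not know whether randomized methods with full access to the coefficients can avoid Proposition~\ref{prop:hyp}. Our construction uses two components and time-dependent coefficients, so it leaves scalar transport and autonomous systems undecided. Finally, we have not optimized the powers of $\log K$ and $\gamma$ in the memory bound of Proposition~\ref{prop:par}, and we do not know whether the logarithm can be removed.

\end{document}
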